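\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\BTD}{\mathit{BTD}}
\newcommand{\E}{\mathbb{E}}

\title{Biased Teaching with One Example per Bit\\ and Its Price in Program Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many examples are needed to teach an infinite concept class when the learning bias is designed for teaching. For every countable class and every sampling distribution $v$ we construct a prior under which each concept $c$ is taught with at most $\lceil\log_2 1/v(c)\rceil$ examples. For Turing machines such a prior can be realised as program length: there is a universal machine whose shortest-program learner is taught every computable concept of Kolmogorov complexity $k$ with $\lceil(1+\varepsilon)k\rceil$ examples. We then determine the price. Teaching sets of polynomial size require descriptions of length $2^{\Omega(k)}$, whatever the bias, and length $2^{O(k)}$ is enough. Descriptions of length $O(k)$ allow teaching sets of size $O(2^{\alpha k})$ for every $\alpha>0$, but never $2^{o(k)}$. Finally, a sampling bias that decreases with complexity admits a finite expected teaching dimension if and only if its Shannon entropy is finite.
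\end{abstract}

\section{Introduction}

A concept that can be described in $k$ bits can be communicated by sending those bits. A teacher who may only send labelled examples would like to do as well, with a learner that simply picks the most plausible concept consistent with them. The natural candidate for plausibility is simplicity \cite{balbach,LV}. The teacher must then rule out as many as $2^k$ simpler rivals, and it is not clear that a few examples can do so.

Hern\'andez-Orallo and Telle \cite{HT18} gave this problem a precise form by separating the \emph{learning bias}, which is the learner's prior, from the \emph{sampling bias}, from which targets are drawn. They let both decrease with the same complexity measure, and obtained a finite expected biased teaching dimension ($\BTD$) for Turing machines under an Elias gamma coding and for finite-state machines. Their bounds on the number of examples are exponential in the complexity of the target. The expectations are finite because the sampling probabilities decay faster still. They asked how entropic the sampling bias can be, in particular whether its entropy can be infinite, and pointed out the dependence on the choice of universal machine. Later work added posterior confidence \cite{HT20}, measured the total length of the examples \cite{THF}, and equipped the learner with likelihoods for the observations \cite{ST}.

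For a finite class $C$, halving gives a preference order under which $\log|C|$ examples suffice \cite{DFSZ,GRSZ}. (Logarithms are binary throughout.) Weighted halving is also the classical way to \emph{predict} functions from a countable class \cite{BF}. However, the order that halving induces on an infinite class is lexicographic. A concept may have infinitely many others ahead of it, and no prior or description length behaves like that. Restrictions of this kind matter: there are classes that need one example under a general preference order and have infinite recursive teaching dimension \cite{GRSZ}.

In this paper we treat the learning bias as the unknown. Our contributions are the following, where $K$ is Kolmogorov complexity and $H$ is Shannon entropy.
\begin{itemize}
\item We prove a source coding theorem for teaching. For every countable class and sampling bias $v$, one prior $w$ gives $\BTD_w(c)\le\lceil\log 1/v(c)\rceil$ for all $c$. The best expected $\BTD$ is at most $H(v)/2$. Both bounds are sharp (Theorems~\ref{thm:coding} and~\ref{thm:entropy}).
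\item For the computable concepts, sampled with any probability that decreases with $K$, we show that the best expected $\BTD$ is of the order of $H(v)$. Infinite entropy therefore defeats every learning bias (Theorem~\ref{thm:dichotomy}).
\item We build a universal machine on which Occam's razor is taught \emph{every} computable concept with $\lceil(1+\varepsilon)K(c)\rceil$ examples. Its shortest programs have length $2^{O(K(c))}$ (Theorem~\ref{thm:machine}).
\item We show that this exponential growth is necessary for every bias with polynomial teaching sets (Theorem~\ref{thm:price}). Linear growth buys every positive teaching exponent, and we find the exact trade-off for exponents between $1/3$ and $1/2$ (Theorem~\ref{thm:linear}).
\item We make the learner computable for enumerable classes of total concepts, and both learner and teacher computable for regular languages (Section~\ref{sec:FSM}).
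\end{itemize}

\section{A prior made for teaching: learning bias}\label{sec:learning}

We use the setting of \cite{HT18}. A concept is a total function from an instance space $X$ to $\{0,1\}$, and $C$ is a countable class of concepts. An example is a pair $\langle x,b\rangle$. For a finite set $S$ of examples we write $c\vDash S$ if $c(x)=b$ for all $\langle x,b\rangle\in S$. Otherwise $S$ \emph{excludes} $c$. A bias is a strictly positive probability distribution on $C$. Under a learning bias $w$, the set $S$ \emph{teaches} $c$ if $c\vDash S$ and every other $c'\in C$ with $c'\vDash S$ has $w(c')<w(c)$. The least size of such a set is $\BTD_w(c)$. Consistent supersets of $S$ also teach $c$, so there are no coding tricks in the sense of \cite{GM}.

Since we will deal with programs that may not halt, we work with \emph{descriptions}. Let $P$ be a countable set, in which each $p$ denotes a partial function $f_p:X\to\{0,1\}$ and has a weight $u(p)>0$, with $\sum_pu(p)\le1$. Every concept in $C$ is $f_p$ for some $p$. We say that $p$ \emph{fits} $S$ if $f_p$ is defined and correct on all of $S$. For $m\ge0$ put
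\[
\theta_m=2^{-m}\Bigl(2-\frac1{m+1}\Bigr),\qquad \tau_m=\frac{2^{-m}}{(m+1)(m+2)},
\]
so that
\begin{equation}\label{eq:theta}
\theta_0=1,\qquad \tau_m<2^{-m}\le\theta_m<2^{1-m},\qquad \theta_m+\tau_m=2\theta_{m+1}.
\end{equation}
Fix finite sets $P_m\subseteq P$ with $u(P\setminus P_m)\le\tau_m$, and let $\mu_m(S)$ be the weight of the descriptions in $P_m$ that fit $S$. We call $S$ an \emph{$m$-witness} if
\[
|S|\le m\qquad\text{and}\qquad\mu_m(S)\le\theta_m .
\]
The \emph{rank} $h(g)$ of a total function $g$ is the supremum of all $m$ such that $g$ satisfies an $m$-witness. The empty set is a $0$-witness, so $h(g)\ge0$. Informally, the rank is the largest number of examples of $g$ that can carry one bit of surprise each. Our learner will prefer concepts of small rank.

The next lemma combines the weighted majority vote of \cite{BF} with the choice of a rare pattern of labels, a device familiar from bounds on the recursive teaching dimension \cite{CCT}.

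\begin{lemma}\label{lem:rank}
Let $c\in C$.
\begin{enumerate}
\item[(a)] If $c=f_p$, then $h(c)\le\lceil\log1/u(p)\rceil$.
\end{enumerate}
Put $m=h(c)$, let $S$ be an $m$-witness with $c\vDash S$, and let $A$ be the set of descriptions in $P_{m+1}$ that fit $S$.
\begin{enumerate}
\item[(b)] For each $x$, the members of $A$ that output $c(x)$ on $x$ weigh more than $\theta_{m+1}$, and those that output $1-c(x)$ weigh less than $\theta_{m+1}$.
\item[(c)] Every total function $g\ne c$ with $g\vDash S$ has $h(g)>h(c)$.
\end{enumerate}
Moreover, for each $n$ the class $\{c\in C:h(c)\le n\}$ is finite and has VC dimension at most $n$.
\end{lemma}

\begin{proof}
(a) Suppose $f_p$ satisfies a $j$-witness. If $p\in P_j$ then $u(p)\le\theta_j$, and otherwise $u(p)\le\tau_j$. In both cases $u(p)<2^{1-j}$, so $j\le\lceil\log1/u(p)\rceil$.

(b) By Eq.~\ref{eq:theta}, $u(A)\le\mu_m(S)+\tau_m\le2\theta_{m+1}$. As $h(c)=m$, the set $S\cup\{\langle x,c(x)\rangle\}$ is not an $(m+1)$-witness. So the members of $A$ that output $c(x)$ weigh more than $\theta_{m+1}$, which leaves less than $\theta_{m+1}$ for the others.

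(c) Take $x$ with $g(x)\neq c(x)$. By (b), $S\cup\{\langle x,g(x)\rangle\}$ is an $(m+1)$-witness.

By (b), a concept of rank $m$ is determined by a subset of the finite set $P_{m+1}$, which proves finiteness. Finally, take any $n+1$ instances. Their $2^{n+1}$ labellings are fitted by disjoint sets of descriptions, so one labelling $S'$ has $\mu_{n+1}(S')\le2^{-n-1}\le\theta_{n+1}$. No concept of rank at most $n$ satisfies $S'$.
\end{proof}

Because each rank holds only finitely many concepts, the order by rank comes from a prior.

\begin{theorem}\label{thm:coding}
For every countable class $C$, sampling bias $v$ and $\delta\in(0,1)$ there is a learning bias $w$ such that
\[
\BTD_w(c)\le\lceil\log1/v(c)\rceil\qquad\text{for all }c\in C.
\]
Teaching sets within this bound give $c$ posterior probability at least $1-\delta$. The class $\{c':w(c')\ge w(c)\}$ has VC dimension at most $\lceil\log1/v(c)\rceil$.
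\end{theorem}

\begin{proof}
Take $P=C$ and $u=v$. Let $n_m$ be the number of concepts of rank $m$. Put $\omega_0=1$ and $\omega_{m+1}=\delta\omega_m/(2n_{m+1}+2)$. Then
\[
\sum_{j>m}n_j\omega_j\le\frac\delta2\sum_{j\ge m}\omega_j\le\delta\omega_m .
\]
So $c\mapsto\omega_{h(c)}$ can be normalised to a bias $w$. By Lemma~\ref{lem:rank}(c), an $h(c)$-witness satisfied by $c$ leaves only $c$ and concepts of higher rank, and the latter weigh at most $\delta w(c)$ together. The bounds on its size and on the VC dimension come from the same lemma.
\end{proof}

The last statement means that the learner does not depend on having a teacher. From random examples of $c$ it outputs a consistent member of a class of VC dimension at most $d=\lceil\log1/v(c)\rceil$. By \cite{BEHW}, $O((d\log(1/\eta)+\log(1/\delta'))/\eta)$ examples from any distribution then give error at most $\eta$ with probability $1-\delta'$.

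As an illustration, let $C$ consist of the empty concept and $1023$ singletons, each with $v(c)=2^{-10}$, and let $P_m=C$. With $w=v$ the empty concept needs $1023$ examples. But its examples are never surprising, so its rank is $0$, while each singleton has rank $10$. The new bias moves the empty concept to the front, and then one example is enough for every concept. In general, a concept is promoted when it is the consensus of many likely concepts, even if it is unlikely itself.

\section{Expected BTD and entropy: sampling bias}\label{sec:sampling}

We now turn to $\E_v[\BTD_w]=\sum_cv(c)\BTD_w(c)$. Theorem~\ref{thm:coding} bounds it by $H(v)+1$, where $H(v)=\sum_cv(c)\log1/v(c)$.

To see how much can be hoped for, suppose that $C$ contains a \emph{cube} $Q_n$, that is, $2^n$ concepts that agree outside some $n$ instances. If two of them differ only on $x$, then one of the two has no larger weight than the other, and all its teaching sets must use $x$. Looking at a least likely member, and then at all $n2^{n-1}$ such pairs, we get for every $w$
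\begin{equation}\label{eq:cube}
\max_{c\in Q_n}\BTD_w(c)\ge n,\qquad \sum_{c\in Q_n}\BTD_w(c)\ge n2^{n-1}.
\end{equation}
The uniform distribution on $Q_n$ thus shows that neither Theorem~\ref{thm:coding} nor the following bound can be improved.

\begin{theorem}\label{thm:entropy}
For every countable class and sampling bias $v$, we have $\inf_w\E_v[\BTD_w]\le H(v)/2$.
\end{theorem}

\begin{proof}
Assume $H(v)<\infty$. Start with the bias of Theorem~\ref{thm:coding} and let $G$ be the finite set of concepts of rank at most $m$. We keep $G$ ahead of all other concepts, but order it strictly as follows. Split $G$ by an instance on which it is not constant, put first the part with larger $v$-mass (either part in a tie), and recurse in both parts.

A concept in $G$ is taught by its examples at the splits where it falls in the second part. If the split of a set $B$ puts a fraction $p_B\le1/2$ of its mass second, these concepts contribute at most $\sum_Bv(B)p_B$ to the expectation. The binary entropy satisfies $H_2(p)\ge2p$ on $[0,1/2]$. By the chain rule,
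\[
\sum_Bv(B)p_B\le\frac12\sum_Bv(B)H_2(p_B)=\frac12\sum_{c\in G}v(c)\log\frac{v(G)}{v(c)}\le\frac{H(v)}2 .
\]
Concepts outside $G$ keep their teaching sets. They contribute at most $\sum_{c\notin G}v(c)\lceil\log1/v(c)\rceil$, which tends to $0$ as $m$ grows.
\end{proof}

\section{Linear teaching sets for universal languages (TMs)}\label{sec:TM}

In this section and the next, $X=\mathbb N$ and $C$ is the class of all total computable concepts. Let $(\varphi_e)$ be a standard numbering of the partial computable functions with values in $\{0,1\}$. Let $U$ be an optimal prefix-free machine \cite{LV}, and write $f_p=\varphi_{U(p)}$ for $p$ in its domain. The Kolmogorov complexity of a concept is $K(c)=\min\{|p|:f_p=c\}$, and we put $C_{\le k}=\{c:K(c)\le k\}$. By Kraft's inequality, $\sum_c2^{-K(c)}\le1$ and $|C_{\le k}|\le2^k$.

We need two standard facts, in which $\kappa(k)=O(\log k)$ is the prefix complexity of the integer $k$. First,
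\begin{equation}\label{eq:count}
|C_{\le k}|=O(2^{k-\kappa(k)}).
\end{equation}
Indeed, $2^{-k}$ times the number of strings of length at most $k$ in the domain of $U$ is a summable, lower semicomputable function of $k$. By the coding theorem \cite{LV}, any such function is $O(2^{-\kappa(k)})$. Second, for a suitable constant $b$ and all large $k$,
\begin{equation}\label{eq:contains}
C_{\le k}\text{ contains a cube }Q_n\text{ with }n=k-\kappa(k)-b .
\end{equation}
This is because a shortest program for $k$, together with $O(\log b)$ bits, determines $n$, after which $n$ more bits specify any subset of $\{0,\dots,n-1\}$.

These facts answer the question of \cite{HT18} about infinite entropy, for all sampling biases ordered by $K$ and all learning biases at once.

\begin{theorem}\label{thm:dichotomy}
There are constants $\gamma>0$ and $k_0$ such that, whenever $v(c)$ is a non-increasing function of $K(c)$,
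\[
\gamma\,(H(v)-k_0)\le\inf_w\E_v[\BTD_w]\le H(v)/2 .
\]
In particular, some learning bias has finite expected $\BTD$ if and only if $H(v)<\infty$.
\end{theorem}

\begin{proof}
Only the lower bound remains. Write $v(c)=g(K(c))$ with $g$ non-increasing, so that $g(k)\to0$. Then $v$ is a mixture of the uniform distributions on the sets $C_{\le k}$, with coefficients $a_k=(g(k)-g(k+1))|C_{\le k}|$. By Eqs.~\ref{eq:cube}--\ref{eq:contains}, there are $\gamma$ and $k_0$ such that for all $w$ and all $k\ge k_0$ the average of $\BTD_w$ on $C_{\le k}$ is at least $\gamma k$. Hence
\[
\E_v[\BTD_w]\ge\gamma\Bigl(\sum_ka_kk-k_0\Bigr)\ge\gamma(\E_v[K]-k_0).
\]
Finally, $\E_v[K]\ge H(v)$ by Gibbs' inequality.
\end{proof}

The learners of \cite{HT18} choose the shortest program on some universal machine, and we now show that our learner can be of this kind. A \emph{universal machine} $M$ has a decidable prefix-free set of programs, a partial computable map $(q,x)\mapsto M(q,x)$, and a computable compiler that takes each $e$ to a program for $\varphi_e$. Like the Elias gamma machine of \cite{HT18}, it need not be additively optimal. As there, only total programs represent concepts, $K_M(c)$ is the length of a shortest program for $c$, and $\BTD_M$ refers to the bias proportional to $2^{-K_M}$.

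Recall that a predicate is $\Pi_2$ if it has the form $\forall y\,\exists z\,\rho$ with $\rho$ decidable. Such predicates are closed under conjunction, disjunction, universal quantification and computably bounded existential quantification. A machine can enforce any such condition on its programs.

\begin{lemma}\label{lem:guard}
Let $Q$ be a decidable prefix-free set and $(g_q)_{q\in Q}$ a uniformly partial computable family with values in $\{0,1\}$. Let $R\subseteq Q$ be a $\Pi_2$ set such that $g_q$ is total for $q\in R$. Put $\ell(c)=\min\{|q|:q\in R,\ g_q=c\}$, and suppose that $\ell(c)\le B(K(c))$ for all $c\in C$, with $B$ computable and non-decreasing. Then some universal machine $M$ has $K_M(c)=\ell(c)+1$ for all $c\in C$.
\end{lemma}

\begin{proof}
Write $q\in R$ as $\forall y\,\exists z\,\rho(q,y,z)$. On input $x$, the program $0q$ searches for a suitable $z$ for each $y\le x$ and then runs $g_q(x)$. It computes $g_q$ if $q\in R$, and is not total otherwise. For universality, choose a constant $b'$ with $K(\varphi_e)\le e+b'$ for all total $\varphi_e$, and let the program $1^{e+1}0^{B(e+b')+1}$ run $\varphi_e$. If this program represents a concept $c$, it is longer than $\ell(c)+1$.
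\end{proof}

\begin{theorem}\label{thm:machine}
For every rational $\varepsilon>0$ there is a universal machine $M$ such that every computable concept $c$, with $k=K(c)$, satisfies
\[
\BTD_M(c)\le\lceil(1+\varepsilon)k\rceil\qquad\text{and}\qquad K_M(c)\le2^{(1+1/\varepsilon)k+O(\log k)} .
\]
\end{theorem}

\begin{proof}
Let $P$ be the domain of $U$, with $u(p)=2^{-\lceil(1+\varepsilon)|p|\rceil}$. Let $P_m$ consist of its members of length at most $n_m=\lceil\varepsilon^{-1}\lceil\log1/\tau_m\rceil\rceil$. Kraft's inequality gives $u(P\setminus P_m)\le2^{-\varepsilon n_m}\le\tau_m$. So Lemma~\ref{lem:rank} applies, and $h(c)\le\lceil(1+\varepsilon)K(c)\rceil$.

Let $Q$ consist of the strings $q=1^m0a$, where $a$ has one bit for each binary string of length at most $n_{m+1}$, and so marks a set of such strings. To compute $g_q(x)$, run $f_p(x)$ in parallel for all marked $p$, and output the first label whose supporters weigh more than $\theta_{m+1}$. Put $q$ in $R$ if $g_q$ is total and $h(g_q)\le m$.

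This condition is $\Pi_2$. Besides totality, it says that $\mu_{j}(S)>\theta_{j}$ for every $j>m$ and every set $S$ of at most $j$ examples of $g_q$. Each of these strict inequalities, if true, is confirmed by a finite computation.

A string $1^m0a\in R$ can represent $c$ only if $m\ge h(c)$. By Lemma~\ref{lem:rank}(b), one with $m=h(c)$ does. Its length is $m+2^{n_{m+1}+1}=2^{m/\varepsilon+O(\log m)}$, which is computable and strictly increasing in $m$. Lemma~\ref{lem:guard} now gives a machine for which $K_M(c)$ obeys the stated bound and is a strictly increasing function of $h(c)$. By Lemma~\ref{lem:rank}(c), $\BTD_M(c)\le h(c)$.
\end{proof}

The factor $1+\varepsilon$ cannot be replaced by a constant below $1$. By Eqs.~\ref{eq:cube} and~\ref{eq:contains}, under any bias some concept in $C_{\le k}$ needs $k-O(\log k)$ examples.

\section{The price of teachability: program length}\label{sec:price}

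The programs of Theorem~\ref{thm:machine} are committees of ordinary programs, and they are exponentially long. Could a better design be both concise and easy to teach? For a learning bias $w$ define
\[
T_w(k)=\max_{K(c)\le k}\BTD_w(c),\qquad L_w(k)=\max_{K(c)\le k}\log\frac1{w(c)} .
\]
For the bias of a machine, $\log1/w(c)\le K_M(c)$, so lower bounds on $L_w$ are lower bounds on program length.

The obstacle is that a few simple concepts can stand in the way of exponentially many others. We build them from a code, as in the superimposed codes of Kautz and Singleton \cite{KS}.

\begin{theorem}\label{thm:price}
There is a constant $\gamma$ such that for every learning bias $w$, every $\varepsilon>0$ and all large $k$,
\[
L_w(k)\cdot T_w\bigl((1+\varepsilon)L_w(k)\bigr)^2\ \ge\ 2^k/k^{\gamma}.
\]
Consequently:
\begin{enumerate}
\item[(a)] If $T_w(k)=O(k^a)$, then $L_w(k)\ge2^{k/(2a+1)-O(\log k)}$.
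\item[(b)] If $L_w(k)\le\lambda k+o(k)$, then $T_w(k)\ge2^{k/(2\lambda)-o(k)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For integers $m\ge2$ and $t\ge1$, consider words of length $tm$ over $6t$ letters. The fraction that agree with a given word in $m$ or more positions is at most $\binom{tm}{m}(6t)^{-m}\le(e/6)^m<2^{-m}$. A greedy search therefore computes, from $m$ and $t$, words $y_z$ for $0\le z<2^m$ that pairwise agree in fewer than $m$ positions. For each position $i$ and letter $\sigma$ define the concept
\[
D_{i,\sigma}=\{z<2^m:y_z(i)=\sigma\}.
\]

Suppose all these concepts have weight greater than $2^{-m}$. Some singleton $\{z\}$ with $z<2^m$ has weight at most $2^{-m}$, so its teaching sets must exclude $D_{i,y_z(i)}$ for each of the $tm$ positions $i$. The positive example $z$ excludes none of them. A negative example $z'$ does so only if $z'<2^m$ and $y_{z'}(i)=y_z(i)$, which holds for fewer than $m$ positions. Hence
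\begin{equation}\label{eq:hard}
\BTD_w(\{z\})>t,\qquad\text{while}\qquad K(\{z\})\le m+O(\log m).
\end{equation}

It remains to choose $m$ and $t$. Write $L=L_w(k)$. By Eq.~\ref{eq:contains}, $L\ge k/2$ for large $k$. Let $\gamma_1$ be a constant to be fixed below. If $L>2^k/(12k^{\gamma_1})$ we are done, as $T_w\ge1$ at large arguments. Otherwise let $j\ge0$ be least with $L<k2^j$, and let $m$ be the least multiple of $2^j$ greater than $L$. Then $m=(1+o(1))L\le2L$, and both $j$ and $m/2^j$ are at most $k$. Let $t\ge1$ be the largest power of two with $6t^2m\le2^k/k^{\gamma_1}$.

The pair $(m,t)$ has a description of $O(\log k)$ bits, and there are $6t^2m$ pairs $(i,\sigma)$. So
\[
K(D_{i,\sigma})\le\log(6t^2m)+O(\log k)\le k
\]
once $\gamma_1$ is large enough, independently of $w$ and $\varepsilon$. It follows that $w(D_{i,\sigma})\ge2^{-L}>2^{-m}$, and Eq.~\ref{eq:hard} gives $T_w((1+\varepsilon)L)>t$ for large $k$. By the maximality of $t$ we have $48Lt^2\ge24t^2m>2^k/k^{\gamma_1}$. This proves the inequality with $\gamma=\gamma_1+1$.

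Part (a) follows by substitution. In (b) we get $T_w((1+2\varepsilon)\lambda k)\ge2^{k/2-O(\log k)}$ for all large $k$, and $\varepsilon$ is arbitrary.
\end{proof}

Together, Theorems~\ref{thm:machine} and~\ref{thm:price}(a) show that the description length needed for polynomial teaching is $2^{\Theta(k)}$.

Part (b) leaves open what concise languages can do. For $\lambda=1$ it gives the square root that Kushilevitz et al.\ \cite{KLRS} found for the average teaching dimension of finite classes. One might expect the square root to persist for all $\lambda$. If we promote the concepts that are hard to teach, they can make further concepts hard, which must be promoted in turn. We now show that this cascade dies out after a bounded number of rounds.

Say that $c$ is \emph{$t$-close} to a set $F$ of concepts if every set of at most $t$ examples of $c$ is satisfied by some member of $F\setminus\{c\}$. This implies $|F|>t$, since one example can exclude any given rival. The next lemma extends the decision-tree counting of \cite{KLRS} to several layers.

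\begin{lemma}\label{lem:depth}
Let $F_0,\dots,F_r$ be sets of concepts such that, for each $j<r$, every member of $F_{j+1}$ is $t$-close to $F_j$. If $F_r\ne\emptyset$ then $|F_0|\ge\binom tr$. If $|F_r|\ge s$ with $1\le s\le t$, then $|F_0|\ge s\binom{t-s}r$.
\end{lemma}

\begin{proof}
We show by induction on $j$ that if $|S|\le s\le t$ and some $c\in F_j$ satisfies $S$, then at least $\binom{t-s}j$ members of $F_0$ satisfy $S$. The case $j=0$ is clear.

Let $c\in F_{j+1}$. For $i=1,\dots,t-s$ in turn, use closeness to choose $c_i\in F_j\setminus\{c\}$ satisfying
\[
S_i=S\cup\{\langle x_l,c(x_l)\rangle:l<i\},
\]
and choose $x_i$ with $c_i(x_i)\ne c(x_i)$. The set $S_i'=S_i\cup\{\langle x_i,c_i(x_i)\rangle\}$ has at most $s+i$ examples and is satisfied by $c_i$. For $i<i'$, the sets $S'_i$ and $S'_{i'}$ give $x_i$ opposite labels. So the number of members of $F_0$ satisfying $S$ is at least
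\[
\sum_{i=1}^{t-s}\binom{t-s-i}{j}=\binom{t-s}{j+1}.
\]

The first claim is the case $S=\emptyset$, $s=0$. For the second, separate $s$ members of $F_r$ by a decision tree with $s$ leaves. Its branches are $s$ pairwise contradictory sets of fewer than $s$ examples, each satisfied by a member of $F_r$. Add up their counts.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $\alpha\in(0,1/2]$ be rational and $d=\lceil1/\alpha\rceil$.
\begin{enumerate}
\item[(a)] There is a universal machine $M$ such that every computable concept $c$, with $k=K(c)$, satisfies
\[
\BTD_M(c)=O(k2^{\alpha k})\qquad\text{and}\qquad K_M(c)\le(d^{d-1}+3)k+3 .
\]
\item[(b)] If $\alpha\ge1/3$, there is a learning bias $w$ with $T_w(k)=O(k2^{\alpha k})$ and $L_w(k)\le k/(2\alpha)+O(\log k)$. The factor $1/(2\alpha)$ is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $t(n)=2d\lceil2^{\alpha n}\rceil$. For each $k\ge0$ define layers by $F^k_0=C_{\le k}$ and
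\[
F^k_{j+1}=\{c\in C: c\text{ is }t(\max\{K(c),k+1\})\text{-close to }F^k_j\}.
\]

\emph{The cascade ends.} Every member of $F^k_{j+1}$ is $t(k+1)$-close to $F^k_j$, and
\[
\binom{t(k+1)}{d}\ge\bigl(t(k+1)/d\bigr)^d>2^k\ge|F^k_0|.
\]
So $F^k_d=\emptyset$ by Lemma~\ref{lem:depth}. Also, $c\in F^k_{j+1}$ implies $2^{\alpha K(c)}<|F^k_j|$, so by induction $F^k_j\subseteq C_{\le d^jk}$. Setting $G_k=F^k_0\cup\dots\cup F^k_{d-1}$ and $\Lambda=d^{d-1}$, we have
\[
C_{\le k}\subseteq G_k\subseteq C_{\le\Lambda k}.
\]

\emph{Teaching sets.} Let $r(c)=\min\{k:c\in G_k\}\le K(c)$. Let $h$ be the rank from the proof of Theorem~\ref{thm:machine} with $\varepsilon=1$, so that $h(c)\le2K(c)$. If $k<r(c)$ and $j<d$, then $K(c)>k$ and $c$ belongs to neither $F^k_j$ nor $F^k_{j+1}$. Hence at most $t(K(c))$ examples of $c$ exclude all of $F^k_j$. Take the union of these sets over all such $k$ and $j$, and add an $h(c)$-witness satisfied by $c$. We obtain $O(K(c)2^{\alpha K(c)})$ examples, and every concept $c'\neq c$ that satisfies them has
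\begin{equation}\label{eq:two}
r(c')\ge r(c)\qquad\text{and}\qquad h(c')>h(c).
\end{equation}

\emph{Proof of (a).} Let $E_j(k,p)$ state that $f_p$ is total and belongs to $F^k_j$. We check that this predicate is $\Pi_2$. The statement ``$f_p$ and $f_{p'}$ are total and equal'' is $\Pi_2$, and $E_0(k,p)$ says that it holds for some $|p'|\le k$. Since $t$ is non-decreasing, $E_{j+1}(k,p)$ says that it holds for some $|p'|\le d^{j+1}k$ with the following property. For every set $Y$ of at most $t(\max\{|p'|,k+1\})$ instances there is a $p''$ with $|p''|\le d^jk$ and $E_j(k,p'')$, such that $f_{p''}$ agrees with $f_p$ on $Y$ and differs from it somewhere. The last two conditions are semidecidable and all quantifiers over programs are bounded, so $E_{j+1}$ is $\Pi_2$ by induction.

Let $Q$ consist of the strings $q=1^k01^m0a$ with $|a|=\Lambda k$. Put $g_q=f_p$, where $p$ is the prefix of $a$ in the domain of $U$. If there is no such prefix, $g_q$ is nowhere defined. Put $q$ in $R$ if $g_q$ is total, $g_q\in G_k$ and $h(g_q)\le m$. This is a $\Pi_2$ condition, and every member of $G_k$ is available as some $g_q$ because $G_k\subseteq C_{\le\Lambda k}$. Lemma~\ref{lem:guard} gives a machine with
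\[
K_M(c)=(\Lambda+1)r(c)+h(c)+3\le(\Lambda+3)K(c)+3 .
\]
By Eq.~\ref{eq:two}, the examples above teach $c$ on this machine.

\emph{Proof of (b).} Now $d\le3$, and we count $G_k$ more carefully. Let $s=\lfloor2^{k/2}\rfloor+1$. Fewer than $s$ concepts are $2s$-close to $F^k_0$, since otherwise Lemma~\ref{lem:depth} gives $|F^k_0|\ge s^2>2^k$. The other members of $F^k_1$ have $2^{\alpha K(c)}<2s$. Hence $|F^k_1|=O(2^{k/(2\alpha)})$.

If $d=3$, put $s'=t(k+1)/2\ge3\cdot2^{k/3}$. Then $s'\binom{s'}2\ge s'^3/4>2^k$, so the same lemma gives $|F^k_2|<s'=O(2^{\alpha k})$. In all, $|G_k|=O(2^{k/(2\alpha)})$, and we can normalise
\[
w(c)\ \propto\ \frac{2^{-r(c)/(2\alpha)}}{(r(c)+1)^2\,(h(c)+1)} .
\]
The bound on $L_w$ follows from $r\le K$ and $h\le2K$, and the bound on $T_w$ from Eq.~\ref{eq:two}. Optimality is Theorem~\ref{thm:price}(b).
\end{proof}

For instance, suppose targets are sampled with $v(c)\propto2^{-\beta K(c)}$ for some $\beta>1$. Taking $\alpha<\beta-1$ in (a) gives a universal machine with finite expected $\BTD$ whose shortest programs are within a constant factor of optimal length.

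\section{Computable teaching and regular languages (FSMs)}\label{sec:FSM}

Like the shortest-program learner of \cite{HT18}, the learners above have to know which programs are total. This difficulty disappears for classes such as the polynomial-time or the primitive recursive concepts. Call a system of descriptions over $X=\mathbb N$ \emph{effective} if the $f_p$ are total and uniformly computable, the weights are computable rationals, and a complete list of $P_m$ can be computed from $m$. We let one large example tell the learner how long to search, in the spirit of learning from good examples \cite{FKW}.

\begin{proposition}\label{prop:computable}
For every effective system there is a computable learner with the following property. Each concept $c=f_p$ has a set of at most $\lceil\log1/u(p)\rceil+1$ examples such that, on this set and on every finite superset satisfied by $c$, the learner outputs a program for $c$.
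\end{proposition}

\begin{proof}
For $A\subseteq P_{m+1}$ let $g_{m,A}(x)$ be $1$ if the members of $A$ that output $1$ on $x$ weigh more than $\theta_{m+1}$, and $0$ otherwise. Given $S$ with largest instance $n$, the learner goes through the pairs $(m,A)$ with $m\le n$ by increasing $m$. It rejects a pair if $g_{m,A}\nvDash S$, or if $g_{m,A}$ satisfies a $j$-witness with $m<j\le n$ whose instances are at most $n$. It outputs a program for the first $g_{m,A}$ that is not rejected, or a default program if there is none.

There are finitely many pairs with $m\le h(c)$. So for all sufficiently large $n$, each of them with $h(g_{m,A})>m$ is rejected. The teacher gives an $h(c)$-witness and one example with an instance this large and at least $h(c)$. By Lemma~\ref{lem:rank}(b), some pair with $m=h(c)$ represents $c$, and it is never rejected. Any surviving pair with $m\le h(c)$ gives a function of rank at most $h(c)$ that satisfies the witness. By Lemma~\ref{lem:rank}(c), that function is $c$.
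\end{proof}

For regular languages the teacher is computable too. We also cover the length of regular expressions, which is suggested in \cite{HT18} as an alternative to the number of states.

\begin{proposition}\label{prop:regular}
There is one learning bias on the binary regular languages, with computable learner and teacher, under which a language is taught with $O(n)$ examples if it has a regular expression of length $n$, with $O(k\log(k+1))$ examples if it has a deterministic automaton with $k$ states, and with $O(k^2)$ examples if it has a nondeterministic one with $k$ states.
\end{proposition}

\begin{proof}
Take all three kinds of objects as descriptions. For each kind and each size $n\ge1$, divide the weight $2^{-n}/3$ equally among the objects of that kind and size. Let $P_m$ contain those of size at most $\lceil\log1/\tau_m\rceil$. There are $2^{O(n)}$ expressions of length $n$, and $2^{O(k\log(k+1))}$ deterministic and $2^{O(k^2)}$ nondeterministic automata with $k$ states. So Lemma~\ref{lem:rank} gives the bounds for any bias that strictly decreases with rank.

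Given a description of $c$, Lemma~\ref{lem:rank}(a) bounds $h(c)$. For each $m$ up to that bound, form the product of deterministic automata for $c$ and for the members of $P_m$, and pick one word for each reachable state. Words that reach the same state are interchangeable in an $m$-witness for $c$, so a finite search decides whether one exists. Thus the teacher can compute $h(c)$ and a witness.

The languages of rank $m$ are among the votes $g_{m,A}$, which are effectively regular. The learner computes the ranks of these votes, lists all regular languages by increasing rank, and returns the first consistent one.
\end{proof}

\section{Discussion}

Expressiveness is no obstacle to teaching with few examples. Every countable class, the computable concepts included, can be taught with one example per bit of information to a learner that only maximises its posterior. For sampling biases ordered by complexity, feasibility ends exactly where the entropy becomes infinite.

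The obstacle lies in asking the learner to rank concepts as a concise language does. The alignment of the two biases proposed in \cite{HT18} is natural for compression. A learner that is easy to teach must instead put a vast number of complex concepts ahead of certain simple ones, since the simple ones would take too many examples to rule out. Theorem~\ref{thm:price} shows that no prior avoids this. Theorem~\ref{thm:coding} shows that it need do little statistical harm, since the promoted concepts can be kept to a class of small VC dimension.

Some quantitative questions remain open. For teaching sets of size $O(k)$, the best exponent $\sigma$ in $L_w(k)\le2^{\sigma k+o(k)}$ lies between $1/3$ and $1$, and we have not determined it. For teaching exponents $\alpha<1/3$, the best constant factor in description length lies between $1/(2\alpha)$ and $2^{O(\alpha^{-1}\log\alpha^{-1})}$. Our bounds also count examples only. They do not control the length of the examples \cite{THF} or the running time of either party, and it would be interesting to know how much of the linear bound survives when these resources are limited too.

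\end{document}
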